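# On the Asymptotics of the Saddle Value of the Regularized Lagrange Function for Improper Problems of Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the saddle value of the Lagrange function of a convex programming problem regularized by the term $\alpha\|x\|^2-\beta\|\lambda\|^2$. After two explicit poles are subtracted, its partial limits as $\alpha,\beta\to0$ fill the duality gap of the optimally corrected problem. When the corrected problem and its dual are feasible, we determine, up to $o(1)$, all possible remainders. They are characterized by monotonicity and two convexity conditions that depend on the kind of impropriety, and each of them arises from a problem with two variables and one constraint. If the data are also semialgebraic, the remainder reduces, up to $o(1)$, to a finite sum of functions of monomials $\alpha^{\theta_j}/\beta$, and we find all the sums that occur. An expansion of the same form is obtained for the identity perturbation of a feasible primal–dual pair of semidefinite programs, with sharp bounds on the exponents in terms of the singularity degrees.

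**Keywords:** convex programming, improper problem, duality gap, optimal correction, regularized Lagrange function, singularity degree.

## INTRODUCTION

Skarin [1, 2] corrects improper problems [3] of convex programming (CP) by means of the Lagrange function regularized in both groups of variables. He also observes [1, Section 3] that its saddle value can serve as a test of propriety. It tends to the optimal value for a regular solvable problem, and to $+\infty$ for an inconsistent problem whose correction has a Kuhn–Tucker point. We ask what else this value can do, in particular when there is a duality gap.

Let $f_0,\dots,f_m$ be differentiable convex functions on $\mathbb R^n$, let $f=[f_1,\dots,f_m]$, and let

$$f^*=\inf\{f_0(x):x\in X\},\qquad X=\{x:f(x)\le0\}.\tag{1}$$

Put $L(x,\lambda)=f_0(x)+(\lambda,f(x))$, $L^*=\sup_{\lambda\ge0}\inf_xL(x,\lambda)$, and $\Lambda=\{\lambda\ge0:\inf_xL(x,\lambda)>-\infty\}$. In the terminology of [3], impropriety of the first, second, or third kind means that only $X$, only $\Lambda$, or both sets are empty. If neither is empty, the values $f^*$ and $L^*$ are finite but may differ. For $\sigma=[\alpha,\beta]>0$, the function

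$$L_\sigma(x,\lambda)=L(x,\lambda)+\alpha\|x\|^2-\beta\|\lambda\|^2$$

has a unique saddle point $[x^\sigma,\lambda^\sigma]$ in $\mathbb R^n\times\mathbb R^m_+$, and $\lambda^\sigma=f^+(x^\sigma)/(2\beta)$ [1]. Norms are Euclidean. Our object is $v(\sigma)=L_\sigma(x^\sigma,\lambda^\sigma)$.

The closest work known to us is that of Tsuchiya, Lourenço, Muramatsu, and Okuno, who perturb both problems of a semidefinite pair by multiples of the identity matrix. They proved that the perturbed value has a limit along each ray of parameters, monotone in the direction and continuous at interior directions [4]. These limits fill a finite duality gap when both singularity degrees equal one, and may fail to do so for degree two [5]. In another direction, level-set methods are known to select the dual value [6]. Convergence of the augmented Lagrangian method to the least constraint violation is studied in [7].

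We describe all possible asymptotics of $v$, up to $o(1)$, under the single assumption that the optimally corrected problem and its dual are feasible. Section 1 removes the poles of $v$ and derives necessary conditions on what remains. The appearance of least-norm vectors there is in the spirit of Pazy's theorem [8], and the iterated limits are classical when no correction is needed. The main result, proved in Section 2, is that the necessary conditions are also sufficient. Section 3 deduces an exact description of the limits along power curves for each kind of impropriety. For semialgebraic data, Section 4 gives the normal form

$$v(\sigma)=\frac{p^2}{4\beta}-\frac{q^2}{4\alpha}+\bar L+\sum_{j=1}^Nw_j\Big(\frac{\alpha^{\theta_j}}{\beta}\Big)+o(1),\qquad\sigma\to0,\tag{2}$$

with no relation imposed between $\alpha$ and $\beta$, and determines which pairs $\theta_j,w_j$ occur. Section 5 extends the result of [5] to arbitrary singularity degrees.

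## 1. THE SADDLE VALUE AND THE OPTIMAL CORRECTION

The function $\psi(\lambda,c)=\inf_x\{L(x,\lambda)+(c,x)\}$ is concave and upper semicontinuous. The sets

$$E=\{\xi: f(x)\le\xi\text{ for some }x\},\qquad G=\{c:\psi(\lambda,c)>-\infty\text{ for some }\lambda\ge0\}$$

are convex. They contain, respectively, all the vectors $f(x)$, $f^+(x)$ and all the vectors $-\nabla_xL(x,\lambda)$ with $\lambda\ge0$. Let $\bar\xi$ and $\bar c$ be the least-norm elements of their closures, and put $p=\|\bar\xi\|$, $q=\|\bar c\|$. Since $\xi\in E$ implies $\xi^+\in E$, we have $\bar\xi\ge0$. For $\xi\in E$ and $c\in G$, the projection inequality gives

$$(\xi,\bar\xi)\ge p^2,\quad \|\xi\|^2-p^2\ge\|\xi-\bar\xi\|^2,\qquad (c,\bar c)\ge q^2,\quad\|c\|^2-q^2\ge\|c-\bar c\|^2.\tag{3}$$

The optimal correction of (1) and its dual have the values

$$\bar f=\inf\{f_0(x)+(\bar c,x):f(x)\le\bar\xi\},\qquad \bar L=\sup_{\lambda\ge0}\{\psi(\lambda,\bar c)-(\lambda,\bar\xi)\}\le\bar f.\tag{4}$$

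For $\bar c=0$, this is the correction used in [1, Section 3]. We say that (1) is of *finite type* if both values are finite, which is equivalent to $\bar\xi\in E$ and $\bar c\in G$. For such a problem, $p>0$ means $X=\emptyset$, and $q>0$ means $\Lambda=\emptyset$. If $X$ and $\Lambda$ are nonempty, the problem is of finite type, $\bar f=f^*$, and $\bar L=L^*$.

Define the *remainder* of the saddle value by

$$g(\sigma)=v(\sigma)-\frac{p^2}{4\beta}+\frac{q^2}{4\alpha}.$$

A real function on $(0,\infty)^2$ will be called *$(p,q)$-admissible* if it has the following properties.

**(A)** It is nondecreasing and concave in $1/\beta$. If $q=0$, it is jointly concave in $[\alpha,1/\beta]$.

**(B)** It is nonincreasing and convex in $1/\alpha$. If $p=0$, it is jointly convex in $[1/\alpha,\beta]$.

**Lemma 1.** *The remainder of every problem (1) is $(p,q)$-admissible. Moreover, with the other parameter fixed,*

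$$\lim_{\beta\to0}4\beta v(\sigma)=p^2,\qquad\lim_{\alpha\to0}4\alpha v(\sigma)=-q^2.\tag{5}$$

**Proof.** We have

$$v(\sigma)=\min_x\Big\{f_0(x)+\alpha\|x\|^2+\frac{\|f^+(x)\|^2}{4\beta}\Big\},\tag{6}$$

$$v(\sigma)=\max_{\lambda\ge0,\ c\in G}\Big\{\psi(\lambda,c)-\beta\|\lambda\|^2-\frac{\|c\|^2}{4\alpha}\Big\}.\tag{7}$$

Formula (6) results from maximizing $L_\sigma$ over $\lambda\ge0$. Since $(c,x)-\|c\|^2/(4\alpha)\le\alpha\|x\|^2$, the expression in (7) is at most $L_\sigma(x^\sigma,\lambda)\le v(\sigma)$. Equality holds for $\lambda=\lambda^\sigma$ and $c=c^\sigma:=2\alpha x^\sigma=-\nabla_xL(x^\sigma,\lambda^\sigma)$.

Subtract the poles in (6) and use $\|f^+(x)\|\ge p$. Then $g$ is a minimum of nondecreasing affine functions of $1/\beta$, and these are affine in $[\alpha,1/\beta]$ when $q=0$. This gives (A). Formula (7) and the bound $\|c\|\ge q$ give (B) in the same way.

Finally, $f_0+\alpha\|\cdot\|^2$ is bounded below, and $\psi(\lambda,c)-\beta\|\lambda\|^2\le L(0,\lambda)-\beta\|\lambda\|^2$ is bounded above. Hence the limits in (5) equal $\inf_x\|f^+(x)\|^2=p^2$ and $-\inf_G\|c\|^2=-q^2$. ∎

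**Theorem 1.** *For every problem (1),*

$$\lim_{\alpha\to0}g(\alpha,\beta)\le\bar L\le\liminf_{\sigma\to0}g(\sigma),\qquad\limsup_{\sigma\to0}g(\sigma)\le\bar f\le\lim_{\beta\to0}g(\alpha,\beta),\tag{8}$$

*where $\beta>0$ in the first limit and $\alpha>0$ in the last are arbitrary. The partial limits of $g$ as $\sigma\to0$ form the segment $[\bar L,\bar f]$ of the extended line. The problem is of finite type if and only if $g$ is bounded on $(0,1]^2$.*

**Proof.** By (3), $(\nabla_xL(z,\lambda),\bar c)\le-q^2$ for all $z$ and all $\lambda\ge0$. Thus $(\nabla f_0(z),\bar c)\le-q^2$ and $(\nabla f_i(z),\bar c)\le0$ for $i\ge1$. If $f(x)\le\bar\xi$, the point $z=x+\bar c/(2\alpha)$ therefore satisfies $f(z)\le\bar\xi$ and $f_0(z)\le f_0(x)-q^2/(2\alpha)$. Substitute it into (6).

Next, (3) gives $\psi(\lambda+\bar\xi/(2\beta),\bar c)\ge\psi(\lambda,\bar c)+p^2/(2\beta)$ for $\lambda\ge0$. Substitute the pair $[\lambda+\bar\xi/(2\beta),\bar c]$ into (7) whenever $\psi(\lambda,\bar c)$ is finite. The two substitutions yield

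$$g(\sigma)\le f_0(x)+(\bar c,x)+\alpha\|x\|^2,\qquad g(\sigma)\ge\psi(\lambda,\bar c)-(\lambda,\bar\xi)-\beta\|\lambda\|^2.$$

These bounds prove the inequalities in (8) that involve $\sigma\to0$. They also show that $g$ is bounded on $(0,1]^2$ for a problem of finite type.

Fix $\alpha$ and suppose that the monotone limit of $g$ as $\beta\to0$ is less than $+\infty$. By (3) and (6),

$$g(\sigma)\ge f_0(x^\sigma)+\alpha\|x^\sigma\|^2+\frac{q^2}{4\alpha}+\frac{\|f^+(x^\sigma)-\bar\xi\|^2}{4\beta}.$$

Hence $x^\sigma$ has a limit point $\hat x$, and $f^+(\hat x)=\bar\xi$. Since $\alpha\|\hat x\|^2+q^2/(4\alpha)\ge(\bar c,\hat x)$, the limit of $g$ is at least $\bar f$.

Now fix $\beta$ and suppose that the limit of $g$ as $\alpha\to0$ exceeds $-\infty$. By (3) and (7),

$$g(\sigma)\le\psi(\lambda^\sigma,c^\sigma)-\beta\|\lambda^\sigma\|^2-\frac{p^2}{4\beta}-\frac{\|c^\sigma-\bar c\|^2}{4\alpha}.$$

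As $\psi(\lambda,c)\le L(0,\lambda)$, the vectors $\lambda^\sigma$ have a limit point $\hat\lambda$, and $c^\sigma\to\bar c$. By upper semicontinuity, the limit of $g$ is at most $\psi(\hat\lambda,\bar c)-(\hat\lambda,\bar\xi)\le\bar L$.

This proves (8). It follows that $\liminf g=\bar L$ and $\limsup g=\bar f$, so boundedness of $g$ implies finite type. The function $v$ is finite and concave in $[\alpha,1/\beta]$, so $g$ is continuous, and every intermediate value is a partial limit. ∎

**Corollary 1.** *The saddle value has a finite limit as $\sigma\to0$ if and only if $f^*$ and $L^*$ are finite and equal.*

Indeed, by (5), either condition forces $p=q=0$.

## 2. A CP PROBLEM WITH A PRESCRIBED SADDLE VALUE

We now show that, for problems of finite type, (A) and (B) are the only asymptotic restrictions on the remainder. The supporting functions in (A) will supply points of the desired problem, and those in (B) will supply its multipliers. The constraint is then recovered as an envelope of affine functions, as in the classical integration of cyclically monotone relations [9, Section 24].

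**Theorem 2.** *Let $p,q\ge0$, and let $g$ be a $(p,q)$-admissible function bounded on $(0,1]^2$. There is a convex function $f_1$ on $\mathbb R^2$ with Lipschitz gradient such that the problem*

$$\inf\{x_2-qx_1:f_1(x)\le0\}$$

*is of finite type, has $\|\bar\xi\|=p$ and $\|\bar c\|=q$, and satisfies*

$$v(\sigma)=\frac{p^2}{4\beta}-\frac{q^2}{4\alpha}+g(\sigma)+O(\alpha+\beta^{1/4})\tag{9}$$

*uniformly on $Q=(0,1/2]^2$. If $g$ is semialgebraic, $f_1$ can be chosen semialgebraic.*

**Proof.** *Supporting functions.* Let $|g|\le K$ on $(0,1]^2$, and fix $\sigma=[\alpha,\beta]\in Q$. By (A) and (B), there are numbers $F,D$ and $A,S,B,T\ge0$, depending on $\sigma$, such that

$$g(a,b)\le F+Aa+S/b,\tag{10}$$

$$g(a,b)\ge D-Bb-T/a,\tag{11}$$

with equality at $[a,b]=\sigma$. If $q=0$, inequality (10) holds for all $a,b>0$; if $q>0$, we take $A=0$, and it holds for $a=\alpha$ and all $b>0$. If $p=0$, inequality (11) holds for all $a,b>0$; if $p>0$, we take $B=0$, and it holds for $b=\beta$ and all $a>0$. To fix the choice, we use supergradients and subgradients of least norm.

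Evaluate (10) at $[\alpha,2\beta]$ and, if $q=0$, at $[\alpha/2,\beta]$. Evaluate (11) at $[2\alpha,\beta]$ and, if $p=0$, at $[\alpha,\beta/2]$. This gives

$$S/\beta,\ \ A\alpha,\ \ T/\alpha,\ \ B\beta\le4K,\qquad |F|,\ |D|\le9K.\tag{12}$$

Define four more functions of $\sigma$:

$$[R,\gamma]=\begin{cases}[\sqrt A,\ 2\sqrt T],&q=0,\\ [q/(2\alpha),\ 2T/q],&q>0,\end{cases}\qquad[M,\varepsilon]=\begin{cases}[\sqrt B,\ 2\sqrt S],&p=0,\\ [p/(2\beta),\ 2S/p],&p>0.\end{cases}$$

*Compatibility.* Let primes mark the quantities belonging to another point $\sigma'\in Q$. We claim that

$$D'\le F+\gamma'R+M'\varepsilon.\tag{13}$$

Combining (10) for $\sigma$ with (11) for $\sigma'$, we get

$$D'\le F+(Aa+T'/a)+(S/b+B'b).$$

If $q=0$, the number $a$ is free, and the infimum of the first bracket is $2\sqrt{AT'}=\gamma'R$. If $q>0$, we must take $a=\alpha$, and the bracket equals $T'/\alpha=\gamma'R$. Likewise, the second bracket has infimum $2\sqrt{SB'}=M'\varepsilon$ if $p=0$, and equals $S/\beta'=M'\varepsilon$ at $b=\beta'$ if $p>0$. This proves (13).

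*The constraint.* Put $\mu=M+\beta^{-1/4}$ and

$$h(x)=\sup_{\sigma'\in Q}\frac{(D'-\gamma'x_1-x_2)^+}{\mu'},\qquad f_1(x)=p+\min_z\Big\{h(z)+\tfrac12\|x-z\|^2\Big\}.$$

By (12), $D'$ and $\gamma'$ are bounded, while $\mu'\ge1$. Thus $h$ is finite, convex, and nonnegative. Its Moreau envelope $f_1-p$ is convex, has Lipschitz gradient, and lies between $0$ and $h$. Inequality (13) gives $h(R,F)\le\varepsilon$. Taking the Moreau envelope lowers an affine function by half the squared norm of its gradient. Consequently,

$$p\le f_1(R,F)\le p+\varepsilon,\qquad\mu f_1(x)\ge\mu p+D-\gamma x_1-x_2-\frac{1+\gamma^2}{2\mu}\quad(x\in\mathbb R^2).\tag{14}$$

*The saddle value.* Substitution of $x=[R,F]$ into (6) yields

$$v(\sigma)\le F+\alpha F^2+(\alpha R^2-qR)+\frac{(p+\varepsilon)^2}{4\beta}.$$

In each of the cases, the definitions and (12) give

$$\alpha R^2-qR=A\alpha-\frac{q^2}{4\alpha},\qquad\frac{(p+\varepsilon)^2}{4\beta}=\frac{p^2}{4\beta}+\frac S\beta+O(\beta).$$

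Since $F+A\alpha+S/\beta=g(\sigma)$, we obtain the upper estimate in (9).

For the lower estimate, (14) implies

$$v(\sigma)\ge\min_xL_\sigma(x,\mu)\ge D-\frac{1+\gamma^2}{2\mu}+(\mu p-\beta\mu^2)-\frac{(q+\gamma)^2}{4\alpha}.$$

Here $1/\mu\le\beta^{1/4}$ and, again by (12),

$$\mu p-\beta\mu^2=\frac{p^2}{4\beta}-B\beta+O(\beta^{1/4}),\qquad\frac{(q+\gamma)^2}{4\alpha}=\frac{q^2}{4\alpha}+\frac T\alpha+O(\alpha).$$

Since $D-B\beta-T/\alpha=g(\sigma)$, relation (9) follows.

Comparing (9) with (5), we see that $\|\bar\xi\|=p$ and $\|\bar c\|=q$. By Theorem 1, $\bar L$ and $\bar f$ are finite. Every step of the construction preserves semialgebraicity by the Tarski–Seidenberg theorem [10]. ∎

In particular, limits along rays need not exist at all.

**Corollary 2.** *There is a problem (1) with $n=2$, $m=1$, $L^*=-1$, and $f^*=1$ such that, on every ray $\alpha/\beta=\mathrm{const}$, the partial limits of $v$ as $\sigma\to0$ fill $[-1,1]$.*

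**Proof.** In the variables $a=\ln\alpha$, $t=-\ln\beta$, a $C^2$ function $\Gamma$ with nonnegative gradient is $(0,0)$-admissible when $\pm\nabla^2\Gamma\preceq\operatorname{diag}\nabla\Gamma$. Choose a $C^2$ function $\phi$ with $|\phi'|,|\phi''|\le1/4$ that is unbounded above and below as $a\to-\infty$. Put $z=a+t+\phi(a)$ and $\Gamma=\omega(z)$, where $\omega(z)=\tanh(z/8)$.

We have $|\omega''|\le\omega'/4$ and $|\phi''|\le(1+\phi')/3$. The Cauchy–Schwarz inequality gives $\nabla z\nabla z^{\mathsf T}\preceq\frac94\operatorname{diag}\nabla z$. Hence $\pm\nabla^2\Gamma\preceq(\frac9{16}+\frac13)\operatorname{diag}\nabla\Gamma$. On a ray, $a+t$ is constant, so the partial limits of $\Gamma$ fill $[-1,1]$. It remains to apply Theorems 2 and 1. ∎

## 3. LIMITS ALONG POWER CURVES

For $\theta>0$, the *$\theta$-profile* of a function $g$ is

$$W_\theta(s)=\lim_{\alpha\to0}g(\alpha,\alpha^\theta/s),\qquad s>0,$$

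provided that these limits exist. The profile of a problem is that of its remainder. Rays correspond to $\theta=1$.

For $k,l>0$, let $\mathcal W(k,l)$ be the class of bounded functions $w$ on $(0,\infty)$ such that $w(s^k)$ is concave and $w(s^{-l})$ is convex in $s$.

**Lemma 2.** *A bounded function $w$ belongs to $\mathcal W(k,l)$ if and only if it is continuously differentiable and the function $e(s)=sw'(s)$ is nonnegative and satisfies*

$$(s/t)^{1/l}e(s)\le e(t)\le(t/s)^{1/k}e(s),\qquad0<s<t.\tag{15}$$

*Such a function is either constant or strictly increasing, and*

$$k\,e(s)\le w(s)-w(0+),\qquad l\,e(s)\le w(\infty)-w(s).\tag{16}$$

**Proof.** Concavity of $w(s^k)$ gives $w'_-\ge w'_+$ for the one-sided derivatives, and convexity of $w(s^{-l})$ gives the reverse inequality. Thus $w(s^k)$ is a differentiable concave function, and hence is continuously differentiable. It is nondecreasing because it is bounded on $(0,\infty)$.

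For a differentiable $w$, the two convexity conditions say exactly that $s^{-1/k}e(s)$ is nonincreasing and $s^{1/l}e(s)$ is nondecreasing. This is (15). It shows that $e$ vanishes everywhere or nowhere, and its integration with respect to $dt/t$ gives (16). ∎

From now on, $k$ and $l$ are assigned to a problem of finite type and an exponent $\theta$ as follows.

| Class of the problem | Corrections | $k$ | $l$ |
|---|---|---|---|
| $X\ne\emptyset$, $\Lambda\ne\emptyset$ | $p=0$, $q=0$ | $1+\theta$ | $1+\theta$ |
| First kind | $p>0$, $q=0$ | $1+\theta$ | $\theta$ |
| Second kind | $p=0$, $q>0$ | $1$ | $1+\theta$ |
| Third kind | $p>0$, $q>0$ | $1$ | $\theta$ |

**Theorem 3.** *Let $\theta>0$ and $p,q\ge0$. A function $w$ is the $\theta$-profile of some problem of finite type with these $p$ and $q$ if and only if $w\in\mathcal W(k,l)$. For every such problem,*

$$0\le sw'(s)\le\frac{\bar f-\bar L}{k+l},$$

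*and the factor $1/(k+l)$ cannot be decreased.*

**Proof.** If $w$ is the profile, it takes values in $[\bar L,\bar f]$, and $g(ta,t^\theta b)\to w(a^\theta/b)$ as $t\to0$. Rescaling and pointwise limits preserve admissibility, so $w(a^\theta/b)$ is admissible. Restrict it to $a=1/b=s$ if $q=0$, and to $a=1$, $1/b=s$ if $q>0$. By (A), $w(s^k)$ is concave. Restrict it to $1/a=b=s$ if $p=0$, and to $1/a=s$, $b=1$ if $p>0$. By (B), $w(s^{-l})$ is convex.

Conversely, let $w\in\mathcal W(k,l)$ and $g(\sigma)=w(\alpha^\theta/\beta)$. If $q>0$, property (A) is immediate. If $q=0$, then $g$ is a nondecreasing concave function of $(\alpha^\theta/\beta)^{1/(1+\theta)}$. The latter is a weighted geometric mean of $\alpha$ and $1/\beta$ and is therefore concave in these variables, so (A) holds again. If $p>0$, property (B) is immediate. If $p=0$, then $g$ is a nonincreasing convex function of a weighted geometric mean of $1/\alpha$ and $\beta$, which gives (B). Theorem 2 now provides a problem with profile $w$ and with $[\bar L,\bar f]=[w(0+),w(\infty)]$.

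The estimate follows from (16). It becomes an equality at $s=1$ for the problem constructed from $e(s)=\min\{s^{1/k},s^{-1/l}\}$. ∎

**Remark.** The four classes do have different remainders. Up to $o(1)$, the function $\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$ occurs in all of them, whereas $\alpha/(\alpha+\beta)$ occurs only for the third kind.

## 4. A CP PROBLEM WITH SEMIALGEBRAIC DATA

Besides the Tarski–Seidenberg theorem, we use the following consequence of Puiseux's theorem [10]. A semialgebraic function of $t>0$ either vanishes for all small $t$ or has the form $Ct^\theta(1+o(1))$ as $t\to0$, with $C\ne0$ and rational $\theta$. In particular, a bounded semialgebraic function on $(0,1]^2$ has a semialgebraic $\theta$-profile for every rational $\theta>0$.

**Lemma 3.** *Let $g$ be a bounded semialgebraic function on $(0,1]^2$, nondecreasing in $\alpha$ and nonincreasing in $\beta$. Suppose that it satisfies (8) with some real $\bar L\le\bar f$ and that its profiles with rational exponents are continuous. Then there are rational numbers $0<\theta_1<\dots<\theta_N$, where $N\ge0$, such that*

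$$g(\sigma)=\bar L+\sum_{j=1}^Nw_j(\alpha^{\theta_j}/\beta)+o(1),\qquad\sigma\to0.\tag{17}$$

*Here the functions $w_j=W_{\theta_j}-W_{\theta_j}(0+)$ are nonconstant, and $\sum_jw_j(\infty)=\bar f-\bar L$.*

**Proof.** For $\bar L=\bar f$, take $N=0$. Otherwise, for $z\in(\bar L,\bar f)$, put

$$\beta_z(\alpha)=\sup\{\beta\in(0,1]:g(\alpha,\beta)>z\}.$$

By (8), this function is positive and tends to zero with $\alpha$. Thus $\beta_z(\alpha)\sim C(z)\alpha^{\theta(z)}$ with $C(z)>0$ and rational $\theta(z)>0$.

We show that $\theta(z)$ takes finitely many values. The set $\{[z,\alpha,\beta_z(\alpha)]\}$ is described by sign conditions on finitely many polynomials. For fixed $z$, let $\Pi_z(\alpha,\beta)$ be the product of those that do not vanish identically. It vanishes on the graph of $\beta_z$, since otherwise the graph would contain an open set. Therefore two distinct monomials of $\Pi_z$ have the same order along the graph: $i+j\theta(z)=i'+j'\theta(z)$. The degree of $\Pi_z$ is bounded independently of $z$, which proves the claim. Denote the values by $\theta_1<\dots<\theta_N$ and write $W_j=W_{\theta_j}$.

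By monotonicity of $g$, each $W_j$ is nondecreasing and $W_j(\infty)\le W_{j+1}(0+)$. If $\theta(z)=\theta_j$, then $W_j(s)\le z$ for $s<1/C(z)$, and $W_j(s)\ge z$ for $s>1/C(z)$. Hence the segments $[W_j(0+),W_j(\infty)]\subset[\bar L,\bar f]$ cover $(\bar L,\bar f)$. Consequently,

$$W_1(0+)=\bar L,\qquad W_j(\infty)=W_{j+1}(0+),\qquad W_N(\infty)=\bar f.\tag{18}$$

By compactness, it suffices to check (17) on sequences $\sigma\to0$ along which every $s_j=\alpha^{\theta_j}/\beta$ has a limit in $[0,\infty]$. Since $s_{j+1}/s_j\to0$, there are two cases.

1. For some $j$, we have $s_j\to s\in(0,\infty)$, while $s_i\to\infty$ for $i<j$ and $s_i\to0$ for $i>j$. Monotonicity of $g$ and continuity of $W_j$ give $g\to W_j(s)$.

2. For some $j\in\{0,\dots,N\}$, we have $s_i\to\infty$ for $i\le j$ and $s_i\to0$ for $i>j$. Then all partial limits of $g$ lie between $W_j(\infty)$ and $W_{j+1}(0+)$, and these numbers coincide. For $j=0$ and $j=N$, the missing bound is supplied by (8).

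In both cases, (18) shows that the right-hand side of (17) has the same limit. Finally, discard the terms that vanish identically. ∎

**Theorem 4.** *Let (1) be a problem of finite type with semialgebraic $f_0,\dots,f_m$. Then expansion (2) holds with uniquely determined rational exponents $0<\theta_1<\dots<\theta_N$ and nonconstant semialgebraic functions $w_j\in\mathcal W(k_j,l_j)$ such that $w_j(0+)=0$. Here $k_j,l_j$ are given by the table for $\theta=\theta_j$, and*

$$\sum_{j=1}^Nw_j(\infty)=\bar f-\bar L.$$

*Conversely, any $p,q\ge0$, any real $\bar L$, and any finite list of such exponents and functions arise from a semialgebraic problem of finite type with $n=2$ and $m=1$.*

**Proof.** The remainder is semialgebraic by (6). Lemma 1, Theorem 1, and Theorem 3 verify the hypotheses of Lemma 3 and show that $w_j\in\mathcal W(k_j,l_j)$. This gives (2).

By (2), for every real $\theta>0$, the $\theta$-profile equals $\bar L+\sum_{\theta_i<\theta}w_i(\infty)$, with the additional term $w_j(s)$ when $\theta=\theta_j$. Thus the $\theta_j$ are exactly the exponents with nonconstant profile, and uniqueness follows.

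For the converse, each term $w_j(\alpha^{\theta_j}/\beta)$ is admissible by the proof of Theorem 3. Their sum with $\bar L$ is admissible, bounded, and semialgebraic, so Theorem 2 applies. ∎

Under the hypotheses of Theorem 4, the remainder therefore converges along every power curve, and every point of $[\bar L,\bar f]$ is such a limit. The expansion also controls the saddle points. Write $s_j=\alpha^{\theta_j}/\beta$ and $e_j(s)=sw_j'(s)$.

**Corollary 3.** *Let the data be semialgebraic, $X\ne\emptyset$, and $\Lambda\ne\emptyset$. Then, as $\sigma\to0$,*

$$\beta\|\lambda^\sigma\|^2=\sum_je_j(s_j)+o(1),\qquad\alpha\|x^\sigma\|^2=\sum_j\theta_je_j(s_j)+o(1),$$

$$f_0(x^\sigma)=L^*+\sum_j\big[w_j(s_j)-(1+\theta_j)e_j(s_j)\big]+o(1).$$

*In particular, $f^*=L^*$ if and only if $(\lambda^\sigma,f(x^\sigma))\to0$ as $\sigma\to0$.*

**Proof.** For $t>0$, formula (6) gives

$$v(\alpha,\beta/t)\le v(\sigma)+(t-1)\beta\|\lambda^\sigma\|^2,\qquad v(t\alpha,\beta)\le v(\sigma)+(t-1)\alpha\|x^\sigma\|^2.$$

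By (15) and (16), $w_j(ts)-w_j(s)=(t-1)e_j(s)+O((t-1)^2)$ as $t\to1$, uniformly in $s$. Insert (2), take $t=1\pm\delta$, and let first $\sigma$ and then $\delta$ tend to zero. This proves the first two relations, and the third follows from (6). Finally, $(\lambda^\sigma,f(x^\sigma))=2\beta\|\lambda^\sigma\|^2$, and each $e_j$ is positive. ∎

It is essential here that $\sigma$ tends to zero without restriction.

**Corollary 4.** *For any $\tau>1$ and $z\in(0,1)$, there is a semialgebraic problem with $L^*=0$ and $f^*=1$ such that, as $\sigma\to0$ in the region $\alpha^\tau\le\beta\le\alpha^{1/\tau}$, both $v(\sigma)$ and $f_0(x^\sigma)$ tend to $z$, while $f^+(x^\sigma)$, $\nabla_xL(x^\sigma,\lambda^\sigma)$, and $(\lambda^\sigma,f(x^\sigma))$ tend to zero.*

**Proof.** In Theorem 4, take $p=q=\bar L=0$ and rational $\theta_1<1/\tau$, $\theta_2>\tau$. Let $w_1$ and $w_2$ be the functions $(1+s^{-1/(1+\theta_j)})^{-1}$ multiplied by $z$ and $1-z$, respectively. In the region, $s_1\to\infty$ and $s_2\to0$, so $e_j(s_j)\to0$ by (16). Apply Corollary 3 and the identities $f^+(x^\sigma)=2\beta\lambda^\sigma$ and $\nabla_xL(x^\sigma,\lambda^\sigma)=-2\alpha x^\sigma$. ∎

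## 5. A SEMIDEFINITE PROBLEM WITH A DUALITY GAP

Let $\mathcal A$ be a linear map on symmetric matrices of order $\nu$, and let $\bullet$ denote the trace inner product. Suppose that both problems

$$P^*=\inf\{C\bullet Y:\mathcal AY=b,\ Y\succeq0\},\qquad D^*=\sup\{(b,y):C-\mathcal A^*y\succeq0\}$$

are feasible. The perturbation studied in [4, 5] has the value

$$u(\alpha,\beta)=\inf\{(C+\alpha I)\bullet Y:\mathcal AY=b+\beta\mathcal AI,\ Y\succeq0\}.$$

We use the conic duality theorem: if one problem of a feasible pair is strictly feasible, the values coincide and the other problem attains its value. For $\sigma>0$, both perturbed problems are strictly feasible.

Recall the definition of the primal singularity degree $d_P$ [11, 12]. It is the least $d$ for which there are an orthonormal basis, divided into blocks $1,\dots,d+1$, and matrices $Z_i=\mathcal A^*y^i$ with $(b,y^i)=0$, $i=1,\dots,d$, having two properties. First, the principal submatrix of $Z_i$ on the blocks $i,\dots,d+1$ is positive definite on the diagonal block $i$ and zero elsewhere. Second, some feasible $Y$ is positive definite on the last block, which may be empty. All feasible matrices then vanish outside the last diagonal block. The dual degree $d_D$ is defined in the same way for the affine space $C+\operatorname{Im}\mathcal A^*$.

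**Theorem 5.** *Let both problems be feasible and $P^*>D^*$. Then*

$$u(\sigma)=D^*+\sum_{j=1}^Nw_j(\alpha^{\theta_j}/\beta)+o(1),\qquad\sigma\to0,$$

*where the $w_j\in\mathcal W(\theta_j,1)$ are semialgebraic and strictly increasing, $w_j(0+)=0$, and $\sum_jw_j(\infty)=P^*-D^*$. The exponents are rational and satisfy*

$$\frac1{2^{d_D}-1}\le\theta_1<\dots<\theta_N\le2^{d_P}-1.\tag{19}$$

*Each of the two bounds is attained for every positive value of the corresponding degree.*

**Proof.** *The expansion.* Put $g=u-\beta(\operatorname{tr}C+\nu)$ on $(0,1]^2$. This function is semialgebraic and nondecreasing in $\alpha$. Adding a multiple of $I$ to $Y$ shows that it is nonincreasing in $\beta$. For feasible $Y_0$ and $y^0$,

$$(b+\beta\mathcal AI,y^0)\le u(\sigma)\le(C+\alpha I)\bullet(Y_0+\beta I).$$

Thus $g$ is bounded, and its partial limits at zero lie in $[D^*,P^*]$. The duality theorem also gives

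$$\lim_{\beta\to0}u\ge\sup\{(b,y):C+\alpha I-\mathcal A^*y\succeq0\}=u(\alpha,0)\ge P^*,$$

$$\lim_{\alpha\to0}u=u(0,\beta)=\sup\{(b,y)+\beta\operatorname{tr}\mathcal A^*y:C-\mathcal A^*y\succeq0\}\le D^*+\beta\operatorname{tr}C.$$

Hence (8) holds with $D^*,P^*$ in place of $\bar L,\bar f$. Since $u$ is concave in $\alpha$ and convex in $\beta$, the rescaling argument of Theorem 3 places its $\theta$-profiles in $\mathcal W(\theta,1)$. Lemmas 2 and 3 yield the expansion.

*The bounds.* We use the block recursion behind Sturm's error bound [11]. Let $d=d_P$, and let $Y$ be optimal for $u(\sigma)$. The inequality $u(\alpha/2,\beta)\le u(\sigma)-\frac\alpha2\operatorname{tr}Y$ gives $\operatorname{tr}Y=O(1/\alpha)$. Let $t_i$ be the trace of $Y$ on the first $i$ blocks, with $t_0=0$. Since $Y\succeq0$, all entries in the rows and columns of these blocks are $O(\sqrt{t_i/\alpha})$. From $Z_{i+1}\bullet Y=\beta\operatorname{tr}Z_{i+1}$, we obtain

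$$t_{i+1}=O\big(\beta+\sqrt{t_i/\alpha}\big),\qquad\text{and hence}\qquad\alpha t_d=O\big((\alpha\beta)^{2^{1-d}}\big).$$

Thus the entries outside the last diagonal block are $O(\alpha^{-1}(\alpha\beta)^{2^{-d}})$.

The primal problem restricted to that block is strictly feasible. So there is $y$ with $(b,y)=P^*$ for which the last diagonal block of $C-\mathcal A^*y$ is positive semidefinite. Then

$$u(\sigma)\ge C\bullet Y=(C-\mathcal A^*y)\bullet Y+(b+\beta\mathcal AI,y)\ge P^*-O\big(\beta+\alpha^{-1}(\alpha\beta)^{2^{-d}}\big).$$

For $\theta>2^d-1$, the profile is therefore the constant $P^*$. This proves the upper bound in (19). Furthermore, duality gives

$$u(\sigma)=(Y_0+\beta I)\bullet(C+\alpha I)-\inf\{(Y_0+\beta I)\bullet S:S\in C+\alpha I+\operatorname{Im}\mathcal A^*,\ S\succeq0\}.$$

The infimum is a perturbed value of the same form, with singularity degree $d_D$ and with $\alpha$ and $\beta$ interchanged. The upper bound applied to it gives the lower bound in (19).

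*Sharpness.* Consider the affine family of block diagonal matrices with blocks

$$\begin{pmatrix}z_{i-1}&z_i\\z_i&r\end{pmatrix}\quad(i=1,\dots,d),\qquad(1-z_d),\qquad\text{where }z_0=0,$$

and minimize the last, scalar block. Here $C\succeq0$, so the dual is feasible and $D^*\ge0$. Positive semidefiniteness forces $z_1=\dots=z_d=0$, so $P^*=1$. The first rows of the $2\times2$ blocks are eliminated one at a time, which gives $d_P\le d$.

Take $r=\beta^{-1/(2^d-1)}$ and $z_i=r(\beta/r)^{2^{-i}}$ for $i\ge1$. Then $z_d=1$, and adding $\beta I$ makes the matrix positive semidefinite. Hence $0\le u(\sigma)=O(\beta+\alpha r)$, and the profile is zero for every $\theta<2^d-1$. It follows that $D^*=0$ and $\theta_1\ge2^d-1$. By (19), $d_P=d$, and $2^d-1$ is the only exponent. Interchanging the primal and dual problems gives an example for the lower bound. ∎

**Remark.** If $d_P=d_D=1$, then (19) leaves only the exponent $\theta=1$, and the limits along rays fill the open gap, as proved in [5]. For arbitrary degrees, they do so exactly when $N=1$ and $\theta_1=1$. The values missed by rays are attained along the other power curves.
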